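# A short proof of the optimality system for nonsmooth hyperbolic Maxwell equations in type-II superconductivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the tracking problem for the hyperbolic Maxwell equations with Bean's critical-state law on a bounded Lipschitz domain, with divergence-free controls of class $H^2$ in time. Yousept derived first-order necessary optimality conditions for this problem by smoothing the law and passing to the limit. Under the same assumptions, we obtain them from one energy estimate and the Hahn–Banach theorem. The proof needs no approximating problem, no compactness, and no derivative of the control-to-state map. It covers local minimizers and lowers the factor $\sqrt{8T}$ in the bound for the adjoint state to $\sqrt T$. We also shorten the existence proof and show that the multipliers can be chosen to satisfy two complementarity conditions.

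**Key words.** optimal control, Maxwell equations, Bean's model, optimality system, Hahn–Banach theorem

## 1. Introduction

In its mixed state, a type-II superconductor admits some magnetic flux while remaining superconducting. Its response to a varying field is then irreversible. Bean's model [2] describes this response by a threshold law: the current density is bounded by a critical value, and wherever an electric field is present, the current has critical strength and points along that field.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, and let the superconductor occupy a subdomain $\Omega_{sc}$ with $\overline{\Omega}_{sc}\subset\Omega$. The function $j_c$ equals a positive constant in $\Omega_{sc}$ and zero elsewhere. Given an applied current $u$, the electric field $E$, the magnetic field $H$, and the current density $J$ satisfy

$$
\begin{cases}
\epsilon E_t-\operatorname{curl}H+J=u &\text{in }\Omega\times(0,T),\\
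\mu H_t+\operatorname{curl}E=0 &\text{in }\Omega\times(0,T),\\
E\times n=0 &\text{on }\partial\Omega\times(0,T),\\
(E,H)(\cdot,0)=(E_0,H_0) &\text{in }\Omega,
\end{cases}\tag{1.1a}
$$

together with Bean's law

$$
|J|\le j_c,\qquad J\cdot E=j_c|E|\qquad\text{a.e. in }\Omega\times(0,T).\tag{1.1b}
$$

Prigozhin [12] analyzed the eddy current version of this model. The well-posedness of the hyperbolic system is due to Jochmann [9, 10]. More general Maxwell variational inequalities are treated in [16].

### 1.1. Nonsmooth PDE-constrained optimization

For $\kappa>0$ and target fields $E_d,H_d$, Yousept [15] studied the problem

$$
\min\ \frac12\|E-E_d\|^2_{L^2((0,T),\mathbf L^2)}+\frac12\|H-H_d\|^2_{L^2((0,T),\mathbf L^2)}+\frac\kappa2\|u\|^2_{H^2((0,T),\mathbf L^2)}\tag{P}
$$

subject to (1.1) and $\operatorname{div}u=0$, where $\mathbf L^2=L^2(\Omega)^3$. His main result is the optimality system [15, Theorem 5.2]. Its proof follows Barbu's penalization method [1]. It establishes solvability and uniform regularity for smoothed state equations, existence and convergence of the smoothed optimal controls, weak differentiability of the smoothed solution maps, and uniform bounds for their adjoints. A weak-star limit then gives the multipliers. We know of no other proof in the literature.

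The proof given here works with (1.1) itself. By monotonicity, the state depends Lipschitz continuously on the source, from $L^1$ in time to $L^\infty$ in time. At a minimizer, the derivative of the control cost must therefore be bounded with respect to the $L^1$-norm. A Hahn–Banach extension of this functional is the required adjoint state. This yields Theorem 4.1, which contains every assertion of [15, Theorem 5.2]. It depends only on Lemmas 2.3 and 2.4, both proved below. The existence of minimizers (section 3) and the complementarity conditions (section 4.1) are supplements that its proof does not use.

The ingredients have precedents. The Lipschitz estimate is classical for monotone evolution equations [3, Chapter III], and a version for the smoothed system is [15, Lemma 4.12]. The idea of obtaining a bounded adjoint state from a primal optimality condition and a Lipschitz bound comes from the literature on strong stationarity that began with Mignot [11]. The closest works for evolution problems are those of Christof [5] and of Brokate and Christof [4]. They rely on directional derivatives of the solution map, whereas for (P) a bound on the difference quotients is enough.

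## 2. Preliminaries

All spaces are real. We use the standard spaces $\mathbf H(\operatorname{curl})$ and $\mathbf H_0(\operatorname{curl})$, and we write $\mathbf H(\operatorname{div}{=}0)$ for the orthogonal complement of $\nabla H^1_0(\Omega)$ in $\mathbf L^2$. The following hypotheses are those of [15] and hold throughout.

**Assumption 2.1.** The functions $\epsilon,\mu\in L^\infty(\Omega)$ satisfy $\epsilon\ge\underline\epsilon$ and $\mu\ge\underline\mu$ a.e., with constants $\underline\epsilon,\underline\mu>0$. Moreover, $y_0:=(E_0,H_0)\in\mathbf H_0(\operatorname{curl})\times\mathbf H(\operatorname{curl})$ and $E_d,H_d\in L^2((0,T),\mathbf L^2)$.

Let $X=\mathbf L^2\times\mathbf L^2$ carry the scalar product

$$
((e,h),(\hat e,\hat h))_X=(\epsilon e,\hat e)_{\mathbf L^2}+(\mu h,\hat h)_{\mathbf L^2}.
$$

The Maxwell operator and the control operator are

$$
\mathcal A(e,h)=(\epsilon^{-1}\operatorname{curl}h,\,-\mu^{-1}\operatorname{curl}e),\qquad Bv=(\epsilon^{-1}v,0),
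$$

with $D(\mathcal A)=\mathbf H_0(\operatorname{curl})\times\mathbf H(\operatorname{curl})$. Thus $B:\mathbf L^2\to X$ is injective, and $(Bv,(e,h))_X=(v,e)_{\mathbf L^2}$.

We write $\|\cdot\|_p$ for the norm of $L^p((0,T),X)$ and put $\langle a,b\rangle=\int_0^T(a,b)_X\,dt$. The control space and the state space are

$$
U=H^2((0,T),\mathbf H(\operatorname{div}{=}0)),\qquad W=H^1((0,T),X)\cap L^2((0,T),D(\mathcal A)),
$$

where $U$ has the scalar product of $H^2((0,T),\mathbf L^2)$. For $z\in W$, let $Lz=z'-\mathcal Az$.

**Definition 2.2.** A *strong solution* of (1.1) consists of $y=(E,H)\in W$ and $J\in L^2((0,T),\mathbf L^2)$ such that $Ly+BJ=Bu$, $y(0)=y_0$, and (1.1b) holds.

### 2.1. Well-known results

We use three textbook facts.

**(F1)** The operator $\mathcal A$ is skew-adjoint. Hence $-\mathcal A$ is maximal monotone, and by Stone's theorem $\mathcal A$ generates a unitary group $\{\mathbb T_t\}_{t\in\mathbb R}$. Every $z\in W$ satisfies Duhamel's formula
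$$z(t)=\mathbb T_tz(0)+\int_0^t\mathbb T_{t-s}Lz(s)\,ds\qquad\forall t\in[0,T].$$

**(F2)** Adding the subdifferential of a continuous convex function $X\to\mathbb R$ to a maximal monotone operator preserves maximal monotonicity and the domain [13]. If $M$ is maximal monotone, $\xi\in My_0$, and $f\in W^{1,1}((0,T),X)$, then there is a Lipschitz function $y:[0,T]\to X$ with $y(0)=y_0$, $f-y'\in My$ a.e., and $\|y'\|_\infty\le\|f(0)-\xi\|_X+\|f'\|_1$ [3, Theorem 3.4 and Proposition 3.3].

**(F3)** The pairing $\langle\cdot,\cdot\rangle$ identifies the dual of $L^1((0,T),X)$ isometrically with $L^\infty((0,T),X)$ [8, Chapter IV].

The next two lemmas are also known in substance [3, 9, 10]. We include their proofs.

**Lemma 2.3.** *For $i=1,2$, let $y_i=(E_i,H_i)\in W$ and $J_i\in L^2((0,T),\mathbf L^2)$ satisfy (1.1b), and put $f_i=Ly_i+BJ_i$. If $y_1(0)=y_2(0)$, then*

$$
\|y_1-y_2\|_\infty\le\|f_1-f_2\|_1 .
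$$

*Proof.* By (1.1b),

$$
(J_1-J_2)\cdot(E_1-E_2)=(j_c|E_1|-J_2\cdot E_1)+(j_c|E_2|-J_1\cdot E_2)\ge0 .
$$

Let $w=y_1-y_2$. Since $(\mathcal Aw,w)_X=0$, it follows that

$$
\frac12\frac{d}{dt}\|w\|_X^2\le(f_1-f_2,w)_X\qquad\text{a.e. in }(0,T).\tag{2.1}
$$

Hence $\frac d{dt}(\delta+\|w\|_X^2)^{1/2}\le\|f_1-f_2\|_X$ for every $\delta>0$. Integrate and let $\delta\to0$. ∎

**Lemma 2.4.** *For every $u\in U$, the system (1.1) has exactly one strong solution. With $c$ independent of $u$, it satisfies*

$$
\|y\|_\infty+\|y'\|_\infty+\|\mathcal Ay\|_\infty\le c\,(1+\|u\|_U).\tag{2.2}
$$

*Proof.* Uniqueness of $y$ follows from Lemma 2.3, and the equation then determines $J$.

The function $\Phi(e,h)=\int_\Omega j_c|e|\,dx$ is the support function of the bounded closed convex set $C=\{Bj:|j|\le j_c\text{ a.e.}\}\subset X$. So $\Phi$ is convex and continuous, and $\partial\Phi(e,h)$ is the set of maximizers of $(\cdot,(e,h))_X$ over $C$:

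$$
\partial\Phi(e,h)=\{Bj:\ |j|\le j_c,\ j\cdot e=j_c|e|\text{ a.e. in }\Omega\}.
$$

Apply (F2) with $M=-\mathcal A+\partial\Phi$ and $f=Bu$. We obtain a Lipschitz function $y$ with $y(0)=y_0$ and the asserted bounds for $y$ and $y'$. For a.e. $t$, it satisfies $y(t)\in D(\mathcal A)$ and

$$
\mathcal Ay(t)=y'(t)+BJ(t)-Bu(t),\qquad BJ(t)\in\partial\Phi(y(t)).
$$

The function $\mathcal Ay$ is measurable, because $X$ is separable and $(\mathcal Ay,\phi)_X=-(y,\mathcal A\phi)_X$ for all $\phi$ in the dense set $D(\mathcal A)$. Thus $J$ is measurable and satisfies (1.1b). The last display and $|J|\le j_c$ give the bound for $\mathcal Ay$. ∎

By (2.2), strong solutions lie in $W^{1,\infty}((0,T),X)\cap L^\infty((0,T),D(\mathcal A))$, so they are exactly the strong solutions of [15]. We write $S(u)=y$, and we denote by $F(u)$ the cost in (P) evaluated at $(S(u),u)$. Problem (P) is then the minimization of $F$ over $U$.

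## 3. Existence analysis

As in [15], the divergence constraint enters through the Helmholtz projection. Applying (2.1) to the difference of two solutions avoids a passage to the limit in Bean's law.

**Theorem 3.1.** *If $u_n\rightharpoonup u$ weakly in $U$, then $S(u_n)\to S(u)$ strongly in $C([0,T],X)$.*

*Proof.* Let $\pi$ be the orthogonal projection of $\mathbf L^2$ onto $\mathbf H(\operatorname{div}{=}0)$. Its kernel $\nabla H_0^1(\Omega)$ consists of curl-free elements of $\mathbf H_0(\operatorname{curl})$. Hence $\pi$ maps $\mathbf H_0(\operatorname{curl})$ boundedly into $\mathbf H_0(\operatorname{curl})\cap\mathbf H(\operatorname{div}{=}0)$. On a bounded Lipschitz domain, the latter space embeds compactly into $\mathbf L^2$ [14].

Let $E_n$ and $E$ be the electric fields of $S(u_n)$ and $S(u)$. Since the controls are divergence-free, (2.1) gives

$$
\|S(u_n)-S(u)\|_\infty^2\le2\int_0^T\big|\big(u_n(t)-u(t),\,\pi(E_n(t)-E(t))\big)_{\mathbf L^2}\big|\,dt .
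$$

For each $t$, the first factor tends weakly to zero, because evaluation at $t$ is a bounded linear map $U\to\mathbf L^2$. For a.e. $t$, the second factor stays in a compact subset of $\mathbf L^2$, by (2.2). The integrand therefore tends to zero a.e. It is bounded uniformly in $n$ and $t$, so dominated convergence applies. ∎

**Corollary 3.2.** *Problem (P) has a global minimizer.*

*Proof.* The functional $F$ is coercive on the Hilbert space $U$. By Theorem 3.1, it is weakly sequentially lower semicontinuous. ∎

## 4. Optimality system for (P)

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\bar u$ be a local minimizer of $F$ in $U$, with state $\bar y=(\bar E,\bar H)$ and current density $\bar J$. Put*

$$
g=\big(\epsilon^{-1}(\bar E-E_d),\ \mu^{-1}(\bar H-H_d)\big).
$$

*Then there exist $(K,Q),(\lambda,\eta)\in L^\infty((0,T),X)$ such that*

$$
(\bar E,\bar H)(t)=\mathbb T_t(E_0,H_0)+\int_0^t\mathbb T_{t-s}\big(\epsilon^{-1}(\bar u(s)-\bar J(s)),0\big)\,ds\qquad\forall t\in[0,T],\tag{4.1a}
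$$

$$
\bar J\cdot\bar E=j_c|\bar E|,\qquad|\bar J|\le j_c\qquad\text{a.e. in }\Omega\times(0,T),\tag{4.1b}
$$

$$
(K,Q)(t)=\int_t^T\mathbb T_{t-s}\,g(s)\,ds+(\lambda,\eta)(t)\qquad\text{for a.e. }t\in(0,T),\tag{4.1c}
$$

$$
(\bar u,v)_{H^2((0,T),\mathbf L^2)}=-\kappa^{-1}(K,v)_{L^2((0,T),\mathbf L^2)}\qquad\forall v\in U,\tag{4.1d}
$$

$$
\|(\lambda,\eta)\|_\infty\le\|g\|_1+\|(K,Q)\|_\infty,\tag{4.1e}
$$

$$
\begin{aligned}
\|(K,Q)\|_\infty\le\|g\|_1\le{}&\sqrt T\,\max\{\underline\epsilon^{-1/2},\underline\mu^{-1/2}\}\\
&\times\Big(\|\bar E-E_d\|^2_{L^2((0,T),\mathbf L^2)}+\|\bar H-H_d\|^2_{L^2((0,T),\mathbf L^2)}\Big)^{1/2}.
\end{aligned}\tag{4.1f}
$$

*Proof.* Relations (4.1a) and (4.1b) follow from Definition 2.2 and (F1).

Fix $v\in U$ and put $d_\tau=S(\bar u+\tau v)-\bar y$ for $\tau>0$. Lemma 2.3 gives $\|d_\tau\|_\infty\le\tau\|Bv\|_1$. When we expand the squares in the cost, the terms quadratic in $d_\tau$ and $\tau v$ are therefore $O(\tau^2)$. For small $\tau$, optimality yields

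$$
0\le F(\bar u+\tau v)-F(\bar u)=\langle g,d_\tau\rangle+\tau\kappa(\bar u,v)_U+O(\tau^2).\tag{4.2}
$$

Here $\langle g,d_\tau\rangle\le\tau\|g\|_1\|Bv\|_1$. Divide by $\tau$, let $\tau\to0$, and repeat with $-v$ in place of $v$. This gives

$$
|\kappa(\bar u,v)_U|\le\|g\|_1\,\|Bv\|_1\qquad\forall v\in U.
$$

Thus $Bv\mapsto-\kappa(\bar u,v)_U$ is a linear functional of norm at most $\|g\|_1$ on the subspace $BU$ of $L^1((0,T),X)$. By the Hahn–Banach theorem and (F3), there is $p=(K,Q)\in L^\infty((0,T),X)$ with

$$
\|p\|_\infty\le\|g\|_1,\qquad\langle p,Bv\rangle=-\kappa(\bar u,v)_U\quad\forall v\in U.\tag{4.3}
$$

Since $\langle p,Bv\rangle=(K,v)_{L^2((0,T),\mathbf L^2)}$, this proves (4.1d) and the first inequality in (4.1f). The second follows from $\|g\|_1\le\sqrt T\|g\|_2$ and

$$
\|g\|_2^2=\int_0^T\!\!\int_\Omega\epsilon^{-1}|\bar E-E_d|^2+\mu^{-1}|\bar H-H_d|^2\,dx\,dt .
$$

Finally, put $p_0(t)=\int_t^T\mathbb T_{t-s}g(s)\,ds$ and $(\lambda,\eta)=p-p_0$, which is (4.1c). As the group is unitary, $\|p_0\|_\infty\le\|g\|_1$, and (4.1e) follows. ∎

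**Remark 4.2.** Theorem 5.2 of [15] asserts (4.1a)–(4.1e) for global minimizers, together with the outer inequality of (4.1f) with $\sqrt{8T}$ in place of $\sqrt T$. It is therefore contained in Theorem 4.1. Its only conditions on $(\lambda,\eta)$ are (4.1c) and (4.1e), which is why (4.1c) can serve as a definition. We do not claim that our multipliers coincide with the limits constructed in [15].

### 4.1. Complementarity conditions

The system (4.1) does not relate the multipliers to the superconductor. The same proof supplies such a relation if we also vary the state and the current density, in the spirit of exact penalization [6, Proposition 2.4.3]. Define the linear space

$$
Z=\{z=(e,h)\in W:\ z(0)=0,\ \ e=\theta\bar E\text{ a.e. in }\Omega_{sc}\times(0,T)\text{ for some }\theta\in L^\infty(\Omega_{sc}\times(0,T))\}.
$$

The following conditions are not stated in [15]. For related conditions in the control of elliptic variational inequalities of the second kind, see [7].

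**Theorem 4.3.** *Under the assumptions of Theorem 4.1, the multipliers in (4.1) can be chosen so that, in addition,*

$$
K=0\ \text{ a.e. in }\{|\bar J|<j_c\},\qquad\qquad\langle(\lambda,\eta),Lz\rangle=0\quad\forall z\in Z.\tag{4.4}
$$

*Proof.* For $\delta>0$, let $G_\delta=\{|\bar J|\le j_c-\delta\}\subset\Omega_{sc}\times(0,T)$. By (4.1b), $\bar E=0$ a.e. in $G_\delta$. Let $N$ be the linear space of all $j\in L^\infty(\Omega\times(0,T))^3$ that vanish outside some $G_\delta$.

Fix $v\in U$, $z=(e,h)\in Z$, and $j\in N$, with associated $\theta$ and $\delta$. For small $\tau>0$, the pair $(\bar E+\tau e,\bar J+\tau j)$ satisfies (1.1b):

- Outside the superconductor, both $j_c$ and $\bar J+\tau j$ vanish.
- In $G_\delta$, we have $\bar E+\tau e=0$ and $|\bar J+\tau j|\le j_c$.
- In the rest of the superconductor, the current is unchanged and the field is multiplied by $1+\tau\theta>0$.

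The pair $(\bar y+\tau z,\bar J+\tau j)$ has initial value $y_0$ and source $B\bar u+\tau(Lz+Bj)$. Comparing it with the solution for $\bar u+\tau v$ by Lemma 2.3, we find

$$
\|d_\tau-\tau z\|_\infty\le\tau\|r\|_1,\qquad r:=Bv-Lz-Bj .
$$

Insert this into (4.2), divide by $\tau$, and let $\tau\to0$. Using both signs of $(v,z,j)$, we obtain

$$
|\kappa(\bar u,v)_U+\langle g,z\rangle|\le\|g\|_1\|r\|_1 .
$$

Hence $r\mapsto-\kappa(\bar u,v)_U-\langle g,z\rangle$ is a well-defined linear functional of norm at most $\|g\|_1$ on a subspace of $L^1((0,T),X)$. As before, there is $p=(K,Q)$ with $\|p\|_\infty\le\|g\|_1$ and

$$
\langle p,Bv-Lz-Bj\rangle=-\kappa(\bar u,v)_U-\langle g,z\rangle\qquad\forall(v,z,j)\in U\times Z\times N.
$$

Varying $v$ alone gives (4.3), and hence (4.1) with $(\lambda,\eta)=p-p_0$. Taking $v=0$, $z=0$, and $j=\chi_{G_\delta}K/(1+|K|)$ shows that $K=0$ a.e. in every $G_\delta$. This is the first condition in (4.4).

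Varying $z$ alone gives $\langle p,Lz\rangle=\langle g,z\rangle$. On the other hand, (F1) and Fubini's theorem give

$$
\langle g,z\rangle=\int_0^T\!\!\int_0^t\big(\mathbb T_{s-t}g(t),Lz(s)\big)_X\,ds\,dt=\langle p_0,Lz\rangle .
$$

Subtracting proves the second condition in (4.4). ∎

**Remark 4.4.** In the identity $\langle p,Lz\rangle=\langle g,z\rangle$, take smooth compactly supported $z=(e,h)$ with $e=0$ in the superconductor. This shows that the adjoint state of Theorem 4.3 satisfies, in the sense of distributions,

$$
\begin{aligned}
-\epsilon K_t+\operatorname{curl}Q&=\bar E-E_d&&\text{in }(\Omega\setminus\overline\Omega_{sc})\times(0,T),\\
-\mu Q_t-\operatorname{curl}K&=\bar H-H_d&&\text{in }\Omega\times(0,T).
\end{aligned}
$$

No sign condition on the set $\{\bar E=0,\ |\bar J|=j_c>0\}$ is asserted, so Theorem 4.3 is not a strong stationarity result.
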